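\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\renewcommand{\bar}{\overline}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\toD}{\stackrel{D}{\rightarrow}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Sample Sizes Along Which the Extreme Spacing\\ Determines a Medium Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a continuous distribution with infinite right endpoint, the gap between the two largest observations has an exponential limit law exactly when the tail is medium. The tests of Rojo and Ott (2010) rest on this equivalence. We study how far its set of sample sizes can be thinned, and find that the answer is arithmetic. There is a distribution, neither short-, medium- nor long-tailed, whose extreme spacing has an exactly exponential limit along the powers of two. An exponential limit along the powers of two and three together forces a medium tail. A necessary and sufficient condition is given for all sequences with $\limsup n_{k+1}/n_k\le3$, and for all finite unions of geometric progressions. When $n_{k+1}/n_k\to e^{\rho}$, the largest departure from a medium tail that can remain hidden is asymptotic to $8\pi\rho^{-1/2}e^{-\pi^2/\rho}$ as $\rho\to0$. The examples also give a lower bound for tests based on the extreme spacings of blocks whose sizes are powers of one integer.
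\end{abstract}

\section{Introduction}

The gap $S_n=X_{(n)}-X_{(n-1)}$ between the two largest members of a random sample is one of the simplest indicators of tail weight. Schuster (1984) and Rojo (1996) classified distributions as short-, medium- or long-tailed through its limiting behavior. Rojo and Ott (2010) turned the classification into tests of the hypothesis of a medium tail, and increased their power by combining the extreme spacings of several blocks. Their starting point is that $S_n$ has an exponential limit law if and only if the tail is medium.

The harder half of that statement, from the spacing back to the tail, is a Tauberian theorem. In the equivalent language of ratios of order statistics and regular variation it goes back to Smid and Stam (1975). Kevei and Mason (2014) proved a version for the jumps of subordinators, and Ipsen, Maller and Resnick (2019) treated ratios of any two ordered points of a Poisson process. These results assume convergence along all sample sizes, or all intensities, as the appeal to Karamata's Tauberian theorem requires. They extend at once to sequences with $n_{k+1}/n_k\to1$. We know of no earlier result for sparser sequences, such as those produced by repeatedly halving a sample into blocks.

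The theory of maxima suggests that nothing should be lost. Along geometric sequences, periodic oscillations of a tail lead to the max-semistable laws; see Megyesi (2002) and, for a recent instance, Kern and Sterk (2026). But the oscillation is then visible in the limit law. If the centered maximum has a Gumbel limit along any sequence with bounded ratios, the tail is medium.

The purpose of this paper is to show that the extreme spacing behaves differently. Along a geometric sequence an oscillating tail can produce exactly the exponential limit. Along two incommensurable geometric sequences it cannot, however large their ratios. The example uses an idea of Rossberg (1972), who found a non-exponential distribution with exponential $S_2$ by perturbing $e^{-x}$ with a trigonometric term matched to a zero of its own Laplace transform; see Rossberg, Riedel and Ramachandran (1997) for related work at a fixed sample size. The positive results combine Wiener's theorem on convolution equations with the usual uniqueness argument for monotone operators.

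Section 2 recalls the classification. Section 3 states which sequences of sample sizes suffice. Section 4 describes the periodic tails responsible for the exceptions and finds their size, and Section 5 draws the consequences for testing. Proofs are in the Appendix.

\section{Classification Based on the Extreme Spacing}

Throughout, $X_1,X_2,\dots$ are independent with a continuous distribution function $F$, and $\bar F(x)=1-F(x)>0$ for all $x$. We write $Exp(\theta)$ for the exponential law with mean $1/\theta$. Integrals without limits are over the real line. The following classes are those of Rojo (1996).

\begin{definition}
The distribution $F$ is short-tailed, medium-tailed with rate $\theta\in(0,\infty)$, or long-tailed if, for all $t>0$, the ratio $\bar F(x+t)/\bar F(x)$ tends as $x\to\infty$ to $0$, to $e^{-\theta t}$, or to $1$, respectively.
\end{definition}

A distribution in none of the three classes will be called {\it unclassifiable}. The result to be sharpened is the medium case of Theorem 3 in Rojo and Ott (2010), with the convergence read as convergence in distribution.

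\begin{theorem}[Smid and Stam (1975); Rojo (1996)]\label{known}
$F$ is medium-tailed with rate $\theta$ if and only if $S_n\toD Exp(\theta)$.
\end{theorem}

If $F$ is known to lie in one of the classes, any subsequence of $S_n$ identifies the class. The strength of Theorem \ref{known} is that it needs no such knowledge, and none is assumed here. By a change of scale we take $\theta=1$ from now on.

\section{Sample Sizes that Determine a Medium Tail}

Let $2\le n_1<n_2<\cdots$ be integers and put $z_k=\ln n_k$. The sequence has {\it bounded ratios} if $\sup_k n_{k+1}/n_k<\infty$.

\begin{definition}
The sequence $(n_k)$ is
\begin{itemize}
\item[(i)] {\bf determining} if every $F$ with $S_{n_k}\toD Exp(1)$ is medium-tailed with rate $1$;
\item[(ii)] {\bf resonant} if there is a bounded sequence $\rho_k>0$, not tending to zero, such that for every $T>0$
\begin{equation}\label{res}
\lim_{k\to\infty}\ \max_{j:\,|z_j-z_k|\le T}\big\{|\rho_j-\rho_k|+\dist(z_j-z_k,\rho_k\Z)\big\}=0;
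\end{equation}
\item[(iii)] {\bf nowhere geometric} if for every $\rho>0$ there is $T>0$ with
\begin{equation}\label{ng}
\liminf_{k\to\infty}\ \max_{j:\,|z_j-z_k|\le T}\dist(z_j-z_k,\rho\Z)>0 .
\end{equation}
\end{itemize}
\end{definition}

Thus a resonant sequence lies close to a geometric progression whose ratio may drift slowly. Any sequence with $n_{k+1}/n_k\to e^\rho\in(1,\infty)$ is resonant, with $\rho_k=\rho$. Any sequence with $n_{k+1}/n_k\to1$ is nowhere geometric. The first result limits the possible improvements of Theorem \ref{known}.

\begin{theorem}\label{neg}
If $(n_k)$ is resonant or has unbounded ratios, there is an unclassifiable $F$ with $S_{n_k}\toD Exp(1)$. It can be chosen with failure rate between $2/3$ and $4/3$ on its support, and with $0.9\le e^x\bar F(x)\le1.1$ for large $x$.
\end{theorem}

The second result goes in the other direction. Its part (ii) shows that resonance is the only obstruction when the ratios are at most three.

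\begin{theorem}\label{pos}
\begin{itemize}
\item[(i)] Every nowhere geometric sequence with bounded ratios is determining.
\item[(ii)] A sequence with $\limsup n_{k+1}/n_k\le3$ is determining if and only if it is not resonant.
\end{itemize}
\end{theorem}

The number $3$ comes from numerical estimates in Lemma \ref{low}. We do not know whether (ii) holds for all sequences with bounded ratios. The next example needs no restriction on the size of the ratios.

\medskip
\noindent{\bf Example 1:} Let $(n_k)$ enumerate the numbers $\lfloor a_ib_i^m\rfloor\ge2$, where $m\ge1$, $1\le i\le r$, $a_i>0$ and $b_i>1$. {\it This sequence is determining if and only if the numbers $\ln b_i$ and $\ln(a_i/a_1)$ are not all rational multiples of $\ln b_1$.}

If they are, they lie in one lattice $\rho\Z$ and the sequence is resonant. If they are not, fix $\rho>0$ and take $T=1+2\max_i\ln b_i$. For large $k$ the window in (\ref{ng}) contains two consecutive terms of each progression. Either some $\ln b_i\notin\rho\Z$, and we compare two consecutive terms of progression $i$; or all $\ln b_i\in\rho\Z$ and some $\ln(a_i/a_1)\notin\rho\Z$, and we compare a term of progression $i$ with one of progression $1$. In both cases (\ref{ng}) follows.

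\medskip
\noindent{\bf Example 2:} Suppose that $(n_k)$ contains all the powers $2,4,8,\dots$. {\it It fails to be determining if and only if $\dist(m\log_2n_k,\Z)\to0$ for some integer $m\ge1$.}

This condition gives resonance with $\rho_k=(\ln2)/m$. Conversely, assume resonance and consider $\rho_k$ along the powers of two. Its limit points lie in $\{0\}\cup\{(\ln2)/m:m\ge1\}$, and they form an interval because successive differences tend to zero. Hence there is a single limit point $\rho$. By (\ref{res}) the whole sequence $\rho_k$ tends to $\rho$, so $\rho>0$ and $\dist(z_k,\rho\Z)\to0$. The claim now follows from Theorem \ref{pos}(ii).

In particular, adjoining to the powers of two {\it any} infinite set of numbers of the form $3\cdot2^m$, however sparse, restores Theorem \ref{known}. Table 1 lists some cases.

\begin{table}[h]
\caption{Determining and Non-determining Sets of Sample Sizes}
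\begin{center}
\begin{tabular}{lcl}
Sample sizes & Determining & Source\\ \hline
$m!$ & No & Theorem \ref{neg}\\
$2^m$; or $10^m$; or the Fibonacci numbers & No & Theorem \ref{neg}\\
$4^m$ together with $8^m$ & No & Example 1\\
$2^m$ together with $3^m$ & Yes & Example 1\\
$10^m$ together with $5\cdot10^m$ & Yes & Example 1\\
$2^m$ together with $3\cdot2^{m!}$ & Yes & Example 2
\end{tabular}
\end{center}
\end{table}

Taking logarithms gives the same results for heavy tails. For continuous positive variables with unbounded support, a uniform limit for $X_{(n-1)}/X_{(n)}$ along a determining sequence forces $\bar F$ to vary regularly with index $-1$. Along the powers of two it does not.

\section{Periodic Tails with an Exponential Extreme Spacing}

Let $\Lambda$ be a continuous nonincreasing function from the real line onto $(0,\infty)$. Consider a Poisson process whose expected number of points above $x$ is $e^z\Lambda(x)$. Let $M_1>M_2$ be its two largest points and $S=M_1-M_2$. Since $(S-t)_+$ is the length of the set $\{x:M_2\le x,\ M_1>x+t\}$, the gap $S$ is $Exp(1)$ if and only if
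\begin{equation}\label{adm}
\int e^z\Lambda(x+t)\exp\{-e^z\Lambda(x)\}\,dx=e^{-t}\qquad\mbox{for all }t\ge0 .
\end{equation}
Call $z$ {\it admissible} for $\Lambda$ when (\ref{adm}) holds. The first lemma reduces the problem to this equation.

\begin{lemma}\label{compact}
Suppose that $(n_k)$ has bounded ratios and $S_{n_k}\toD Exp(1)$. Choose $a_k$ with $n_k\bar F(a_k)=1$ and put $\Lambda_k(x)=n_k\bar F(a_k+x)$. Then $a_j-a_k$ stays bounded whenever $z_j-z_k$ does. Every subsequence has a further subsequence along which $\Lambda_k\to\Lambda$ locally uniformly, where $\Lambda$ is continuous, positive and nonincreasing and, for some $B>0$,
\begin{equation}\label{B}
\Lambda(x+1)\ge e^{-B}\Lambda(x),\qquad \Lambda(x+B)\le e^{-1}\Lambda(x)\qquad\mbox{for all }x .
\end{equation}
If $\Lambda_k\to\Lambda$ and $z_{j(k)}-z_k\to z$ along a common subsequence, then $z$ is admissible for $\Lambda$.
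\end{lemma}

The central step is a rigidity property of (\ref{adm}). It does not require $\Lambda$ to be close to an exponential function.

\begin{lemma}\label{rigid}
Let $\Lambda$ be continuous, positive and nonincreasing, and satisfy (\ref{B}). If its set of admissible numbers is unbounded below, then $p(x)=e^x\Lambda(x)$ satisfies $p(x+z)=p(x+z')$ for all $x$ and all admissible $z,z'$.
\end{lemma}

Define a {\it profile} to be a continuous, positive, periodic (possibly constant) function $p$ such that $e^{-x}p(x)$ is nonincreasing and
\begin{equation}\label{prof}
\int p(x+t)\,q(x)\,dx=1\quad\mbox{for all }t,\qquad\mbox{where } q(x)=e^{-x}\exp\{-e^{-x}p(x)\}.
\end{equation}
This says that $0$ is admissible for $e^{-x}p(x)$. For a limit in Lemma \ref{compact}, $0$ is admissible, and bounded ratios make the admissible set unbounded below. So the two lemmas show that
\begin{equation}\label{key}
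\parbox{0.85\textwidth}{\it every limit of $\Lambda_k$ is $e^{-x}p(x)$ for a profile $p$ with $p(0)=1$, and every limit of $z_{j(k)}-z_k$ along the same subsequence is zero or a period of $p$.}
\end{equation}

Nonconstant profiles do exist. Put
\[
g(\omega)=|\Gamma(1+i\omega)|=(\pi\omega/\sinh\pi\omega)^{1/2}.
\]

\begin{lemma}\label{exist}
There are $\omega_*>0$ and a continuous, nowhere vanishing complex function $c(\omega)$, $\omega\ge\omega_*$, with $c(\omega)\sim\Gamma(1+i\omega)$ as $\omega\to\infty$, such that
\[
p_\omega(x)=1+2\operatorname{Re}\{c(\omega)e^{i\omega x}\}
\]
is a profile and $|p_\omega-1|+|p_\omega'|\le0.1$. Its function $q$ satisfies $\int q=1$ and $\int e^{i\omega x}q(x)\,dx=0$.
\end{lemma}

The amplitude of a profile is not a free parameter. If $p$ has mean $\mu$ over a period, then $p(x+\ln\mu)/\mu$ is a profile of mean one, because (\ref{adm}) is unchanged by translating $\Lambda$. For a periodic function, $\|\cdot\|$ denotes the root mean square over a period.

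\begin{lemma}\label{low}
Let $p$ be a nonconstant profile with mean one and a period $T\le\ln3$. Let $\sum_\nu c_\nu e^{i\nu x}$ be its Fourier series, and let $\omega$ be the least $\nu>0$ with $c_\nu\neq0$. Then
\[
\|p-1\|\le4.1\,g(\omega)\qquad\mbox{and}\qquad |c_\omega-\Gamma(1+i\omega)|\le\epsilon(T)\,g(\omega),
\]
where $\epsilon(T)\le1/4$ and $\epsilon(T)\to0$ as $T\to0$.
\end{lemma}

Hence the lowest frequency cannot fade in or out gradually as one moves along the tail. It can only drift, and this is the origin of condition (\ref{res}).

It remains to see how much a geometric sequence can hide. Measure the departure of $F$ from a medium tail by
\[
\Delta(F)=\limsup_{x\to\infty}\ \sup_{t\ge0}\left|\frac{\bar F(x+t)}{\bar F(x)}-e^{-t}\right| .
\]

\begin{theorem}\label{size}
Let $n_{k+1}/n_k\to e^\rho$ with $0<\rho<\infty$. If $S_{n_k}\toD Exp(1)$, then $\bar F(x+\rho)/\bar F(x)\to e^{-\rho}$ as $x\to\infty$. Moreover, as $\rho\to0$, uniformly over such sequences,
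\[
\sup\{\Delta(F):S_{n_k}\toD Exp(1)\}=(8\pi+o(1))\,\rho^{-1/2}e^{-\pi^2/\rho}.
\]
\end{theorem}

The leading term is about $2\times10^{-5}$ at $\rho=\ln2$. Theorem \ref{known} therefore fails along every geometric sequence, but by an exponentially small amount when the ratio is close to one.

\section{Consequences for Testing and Blocking}

The statistic of Rojo and Ott (2010) is $T_n=\widehat\theta_nS_n$, where $\widehat\theta_n=-\ln\bar F_n(\ln X_{(n)})/\ln X_{(n)}$ and $\bar F_n$ is the empirical survival function. Its null limit is $Exp(1)$. Their alternatives are short or long tails, so the next result does not contradict theirs. It limits the use of extreme spacings as a general check of the hypothesis of a medium tail.

\begin{theorem}\label{block}
\begin{itemize}
\item[(i)] For the distributions of Theorem \ref{neg}, $T_{n_k}\toD Exp(1)$.
\item[(ii)] For each integer $b\ge2$ there are an unclassifiable $F$ and a constant $C$ with the following property. Let $r$ disjoint blocks have sizes $m_1,\dots,m_r\in\{b,b^2,b^3,\dots\}$. For every test based on the $r$ extreme spacings of the blocks, the rejection probabilities under $F$ and under $Exp(1)$ differ by at most $C(\sum_i m_i^{-2})^{1/2}$.
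\end{itemize}
\end{theorem}

For instance, no test based on the extreme spacings of $o(m^2)$ dyadic blocks of size at least $m$ can distinguish one fixed unclassifiable distribution from the exponential as $m\to\infty$. In contrast, suppose that block sizes run through a determining sequence, such as $2^m$ and $3\cdot2^m$. For each unclassifiable $F$ and each $\theta$, the law of the block spacing then stays away from $Exp(\theta)$ at infinitely many of these sizes.

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{compact}}: Let $G=\sup_k(z_{k+1}-z_k)$ and $R=-\ln\bar F$. The variables $R(X_i)$ are $Exp(1)$. Hence $(R(X_{(n-1)})-\ln n,\ R(X_{(n)})-\ln n)$ converges in law to a pair $(Y_2,Y_1)$ with a positive density on $\{y_2<y_1\}$. We first show that, for some $B$ and all large $x$,
\begin{equation}\label{RB}
R(x+1)-R(x)\le B,\qquad R(x+B)-R(x)\ge1 .
\end{equation}
Choose $T$ with $P(-T<Y_2<Y_1<T)>0.9$ and put $\kappa=P(Y_2<0,\,Y_1>G+1)>0$. Take $B>2T+G$ with $e^{-B}<\kappa/2$.

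If the first inequality fails at a large $x$, then $[R(x),R(x+1)]$ contains $[z_k-T,z_k+T]$ for a large $k$. The two largest of $n_k$ observations then lie in $[x,x+1]$ with probability above $0.9$. This contradicts $P(S_{n_k}\le1)\to1-e^{-1}$. If the second fails, then $[R(x),R(x+B)]\subset[z_k,z_k+G+1]$ for a large $k$. Then $P(S_{n_k}>B)\ge\kappa/2$, which contradicts the choice of $B$. This proves (\ref{RB}).

Since $R(a_k)=z_k$ and $a_k\to\infty$, (\ref{RB}) gives the claim about $a_j-a_k$. It also bounds $\Lambda_k$ away from $0$ and $\infty$ on compact sets for large $k$. By Helly's theorem a subsequence converges pointwise to a positive nonincreasing $\Lambda$ satisfying (\ref{B}).

Suppose that $\Lambda$ jumps at $x_0$. The probability that two observations fall in $a_k+(x_0-\eta,x_0+\eta]$, and all the others below this interval, tends to
\[
\tfrac12\{\Lambda(x_0-\eta)-\Lambda(x_0+\eta)\}^2e^{-\Lambda(x_0-\eta)} .
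\]
This stays away from zero as $\eta\to0$, whereas $P(S_{n_k}\le2\eta)\to1-e^{-2\eta}$. So $\Lambda$ is continuous, and by monotonicity the convergence is locally uniform.

Finally let $n=n_{j(k)}$ with $n/n_k\to e^z$, and fix $t\ge0$. Let $L_A$ be the length of the set
\[
\{x\in[-A,A]:\ X_{(n-1)}\le a_k+x,\ X_{(n)}>a_k+x+t\}.
\]
Then
\[
EL_A=\int_{-A}^An\bar F(a_k+x+t)F^{n-1}(a_k+x)\,dx\ \to\ \int_{-A}^Ae^z\Lambda(x+t)\exp\{-e^z\Lambda(x)\}\,dx .
\]
Since $L_A\le\min\{(S_n-t)_+,2A\}$, this limit is at most $e^{-t}$. On the other hand, $L_A=(S_n-t)_+$ when the two largest observations lie in $[a_k-A,a_k+A]$. By (\ref{B}) the limiting probability of that event tends to one as $A\to\infty$. So the left side of (\ref{adm}) is at least $E\min\{(V-t)_+,M\}$ for every $M$, where $V$ is $Exp(1)$. Letting $M\to\infty$ gives (\ref{adm}).

\bigskip
\noindent{\bf Proof of Lemma \ref{rigid}}: Put $q_z(x)=e^{-x}\exp\{-e^{-x}p(x+z)\}$. Replacing $x$ by $x+z$ in (\ref{adm}) shows that $z$ is admissible if and only if
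\begin{equation}\label{half}
\int p(x+t)\,q_z(x)\,dx=1\qquad\mbox{for all }t\ge z .
\end{equation}

{\it Step 1: $p$ lies between two positive constants.} By (\ref{B}), for $u\ge0$,
\[
e^{-B(u+1)}\le\Lambda(x+u)/\Lambda(x)\le e^{1-u/B}.
\]
Let $z$ be admissible and choose $x_z$ with $e^z\Lambda(x_z)=1$. For $t\ge0$, (\ref{adm}) gives
\[
\frac{e^{x_z-z}}{p(x_z+t)}=\int\frac{\Lambda(x_z+t+u)}{\Lambda(x_z+t)}\exp\{-e^z\Lambda(x_z+u)\}\,du .
\]
The range $0\le u\le1$ contributes at least $e^{-B-1}$. The whole integral is at most
\[
\int_0^\infty e^{1-u/B}\,du+\int_0^\infty e^{B(u+1)}\exp\{-e^{u/B-1}\}\,du<\infty .
\]
Thus the ratio of any two values of $p$ on $[x_z,\infty)$ is bounded by a constant depending only on $B$. As $z\to-\infty$ through admissible values, $x_z\to-\infty$, and the claim follows.

{\it Step 2: $p$ is recurrent.} Take admissible $\zeta_l\to-\infty$. The functions $e^{-x}p(x+\zeta_l)$ are monotone and locally uniformly bounded, so we may assume that they converge pointwise. By Step 1, $q_{\zeta_l}(x)\le e^{-x}\exp\{-ae^{-x}\}$ with $a=\inf p>0$. So $q_{\zeta_l}$ converges in $L^1$ to a positive function $q_*$ obeying the same bound. Passing to the limit in (\ref{half}),
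\[
\int p(x+t)\,q_*(x)\,dx=1\qquad\mbox{for all real }t .
\]
The Fourier transform of $q_*$ is analytic in a strip around the real axis and does not vanish at $0$. Its set $N$ of real zeros is therefore symmetric and has no finite accumulation point.

We use Wiener's theorem in the following form (Rudin (1991), Theorem 9.3): if $f\in L^\infty$, $w\in L^1$ and $f*w=0$, then the distributional Fourier transform of $f$ is supported in the zero set of the Fourier transform of $w$. Apply it to $f=p-1/\!\int q_*$ and $w(x)=q_*(-x)$. It shows that the transform of $p$ is supported in $N\cup\{0\}$.

Let $\varphi$ be a Schwartz function with compactly supported transform. Then $p*\varphi$ is bounded and its transform has finite support. So it is a trigonometric polynomial with frequencies in $N\cup\{0\}$. Since $N$ is countable, Dirichlet's approximation theorem gives $t_l\to+\infty$ with $e^{i\nu t_l}\to1$ for every $\nu\in N$. Therefore $(p*\varphi)(t+t_l)\to(p*\varphi)(t)$ for every $t$. Such functions $\varphi$ are dense in $L^1$ and $p$ is bounded, so this convergence holds for all $\varphi\in L^1$.

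{\it Step 3: monotonicity.} Let $z$ be admissible and let $t$ be any real number. Since $t+t_l\ge z$ for large $l$, Step 2 and (\ref{half}) give
\[
\int p(x+t)q_z(x)\,dx=\lim_l\int p(x+t+t_l)q_z(x)\,dx=1 .
\]
So the restriction $t\ge z$ in (\ref{half}) can be dropped. For two admissible numbers $z,z'$ it follows that
\[
\int\{p(x+z)-p(x+z')\}\{q_z(x)-q_{z'}(x)\}\,dx=1-1-1+1=0 .
\]
The map $v\mapsto e^{-x}\exp\{-e^{-x}v\}$ is strictly decreasing. Hence the integrand is nonpositive, and it is negative wherever $p(x+z)\ne p(x+z')$. By continuity there is no such $x$.

\bigskip
\noindent{\bf Proof of Lemma \ref{exist}}: Here and below we write $K_{m,b}(x)=e^{-mx}\exp\{-be^{-x}\}$ and use
\begin{equation}\label{gamma}
\int e^{-i\nu x}K_{m,b}(x)\,dx=\Gamma(m+i\nu)\,b^{-m-i\nu}.
\end{equation}
For complex $c$ with $|c|\le1/256$, let $p=1+2\operatorname{Re}(ce^{i\omega x})$ and define $q$ as in (\ref{prof}). Put
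\[
\Psi(c)=c+\int e^{-i\omega x}q(x)\,dx .
\]
Then $\Psi(0)=\Gamma(1+i\omega)$. The derivative of $\Psi$ in the complex direction $d$ is
\[
d-\int(d+\bar d\,e^{-2i\omega x})\,e^{-2x}\exp\{-e^{-x}p(x)\}\,dx .
\]
At $c=0$ this equals $-\bar d\,\Gamma(2+2i\omega)$. Replacing $p$ by $1$ changes it by at most $4|c||d|\int K_{3,1/2}=64|c||d|$. So the derivative has norm at most $|\Gamma(2+2i\omega)|+64|c|$.

For large $\omega$, therefore, $\Psi$ maps the disc into itself with Lipschitz constant $1/2$. Its fixed point $c(\omega)$ depends continuously on $\omega$ and satisfies $|c(\omega)|\le2g(\omega)$. It is nonzero because $\Psi(0)\neq0$. On $|c|\le2g(\omega)$ the Lipschitz constant tends to zero, so $c(\omega)\sim\Gamma(1+i\omega)$. Since $\omega g(\omega)\to0$, we may choose $\omega_*$ so that $|p_\omega-1|+|p_\omega'|\le0.1$. Then $\Lambda=e^{-x}p_\omega$ is strictly decreasing.

At the fixed point, $\int e^{\pm i\omega x}q(x)\,dx=0$. Hence $\int p_\omega(x+t)q(x)\,dx=\int q$ for all $t$, and $\int p_\omega'q=0$. Finally $(p_\omega-p_\omega')q$ is the derivative of $e^{-\Lambda}$, so $\int q=\int(p_\omega-p_\omega')q=1$.

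\bigskip
\noindent{\bf Proof of Lemma \ref{low}}: Put $h=p-1$ and $\omega_0=2\pi/T>5.7$. For $y\ge x$ we have $p(y)\le e^{y-x}p(x)$. Averaging over a period in either variable gives
\[
\frac12\le\frac{T}{e^T-1}\le p\le\frac{T}{1-e^{-T}}\le\frac53 .
\]
The function $g$ is decreasing, with $g(\omega_0)\le g(5.7)<0.0008$. For $\nu\ge\omega_0$ we have $g(\nu+\omega_0)/g(\nu)\le\sqrt2\,e^{-\pi\omega_0/2}<0.0002$. The function $|\Gamma(3+i\nu)|=\{(1+\nu^2)(4+\nu^2)\}^{1/2}g(\nu)$ is also decreasing in $\nu>0$, and is below $0.028$ at $\nu=5.7$. Consequently
\[
\sigma:=\sum_{j\ge1}|\Gamma(3+ij\omega_0)|\le0.03,\qquad\sigma=O(\omega_0^2g(\omega_0))\quad\mbox{as }T\to0 .
\]
By (\ref{gamma}) and the Poisson summation formula, for $m=2,3$ and every continuous $f$ of period $T$,
\begin{equation}\label{per}
\int fK_{m,b}=\frac{\Gamma(m)}{b^m}\cdot\frac1T\int_0^Tf(x)\{1+\vartheta_{m,b}(x)\}\,dx,\qquad|\vartheta_{m,b}|\le\sigma .
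\end{equation}

Take Fourier coefficients in $t$ in (\ref{prof}). This gives $\int q=1$, and hence
\begin{equation}\label{orth}
\int hq=0,\qquad\int e^{\pm i\nu x}q(x)\,dx=0\quad\mbox{whenever }\nu\ne0,\ c_\nu\ne0 .
\end{equation}
By the mean value theorem, $h(K_{1,1}-q)\ge h^2K_{2,5/3}$. Integrate, and use (\ref{per}), (\ref{orth}) and the Cauchy--Schwarz inequality:
\[
0.97\,(3/5)^2\|h\|^2\le\int hK_{1,1}=\sum_{|\nu|\ge\omega}c_\nu\Gamma(1-i\nu)\le1.42\,g(\omega)\|h\| .
\]
So $\|h\|\le4.1\,g(\omega)$. Next, Taylor's formula gives
\begin{equation}\label{taylor}
|q-K_{1,1}+hK_{2,1}|\le\tfrac12h^2K_{3,1/2}.
\end{equation}
Integrating against $e^{-i\omega x}$, and using (\ref{per}) and (\ref{orth}) again,
\[
|c_\omega-\Gamma(1+i\omega)|\le\sigma\|h\|+9\|h\|^2\le\{4.1\,\sigma+152\,g(\omega_0)\}\,g(\omega).
\]
The quantity in braces is below $1/4$ and tends to zero with $T$.

\bigskip
\noindent{\bf Proof of Theorem \ref{neg}}: In both cases we take $\bar F(x)=\min\{1,e^{-x}P(x)\}$, where $P$ is Lipschitz with $|P-1|\le0.1$ and $|P'|\le0.3$. The failure rate $1-P'/P$ then lies in $[2/3,4/3]$. Since $P$ is bounded away from $0$ and $\infty$, the only possible limit of $\bar F(x+t)/\bar F(x)$ is $e^{-t}$. So $F$ is unclassifiable as soon as $P(x+t)/P(x)\not\to1$ for some $t$.

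To obtain $S_{n_k}\toD Exp(1)$, it suffices that every subsequence have a further subsequence along which $P(z_k+x)\to p(x)$ for all $x$, with $p=1$ or $p=p_\omega$. Indeed, then $n_k\bar F(z_k+x)\to e^{-x}p(x)$. The two largest observations, centered at $z_k$, converge in law to the two largest points of the corresponding Poisson process. Their gap is $Exp(1)$ by (\ref{adm}). Let $\chi(u)=(1-|u|)_+$.

{\it Unbounded ratios.} Choose points $y_l\to\infty$, at least $2$ apart, whose distance from the set $\{z_k\}$ tends to infinity. Put $P(x)=1+0.1\sum_l\chi(x-y_l)$. Then $P(z_k+x)\to1$, while $P(y_l+1)/P(y_l)=1/1.1$.

{\it Resonance with bounded ratios.} Dividing all $\rho_k$ by one integer preserves (\ref{res}), so assume that $\omega_k=2\pi/\rho_k\ge\omega_*$. For each integer $l$ let $z_{k(l)}$ be a point of $\{z_k\}$ nearest to $l$. Put
\[
P(x)=\sum_{l\in\Z}\chi(x-l)\,p_{\omega_{k(l)}}(x-z_{k(l)}).
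\]
The required bounds on $P$ and $P'$ follow from Lemma \ref{exist}.

Pass to a subsequence on which $\rho_k\to\rho\ge0$, and fix $x$. The number $P(z_k+x)$ is a convex combination of at most two values $p_{\omega_j}(x+z_k-z_j)$, where $z_j-z_k$ is bounded. By (\ref{res}), $\rho_j\to\rho$. If $\rho=0$, then $c(\omega_j)\to0$ and $P(z_k+x)\to1$. If $\rho>0$, then (\ref{res}) also gives $e^{i\omega_j(z_k-z_j)}\to1$, and the continuity of $c$ yields $P(z_k+x)\to p_{2\pi/\rho}(x)$. The second case occurs along some subsequence, since $\rho_k\not\to0$. Its limit is not constant, so $F$ is unclassifiable.

\bigskip
\noindent{\bf Proof of Theorem \ref{pos}}: Let $(n_k)$ have bounded ratios and let $S_{n_k}\toD Exp(1)$. Put $f_k(x)=e^x\Lambda_k(x)$, and let $\mathcal K$ be the set of limit points of $(f_k)$ under locally uniform convergence. By Lemma \ref{compact} and (\ref{key}), $\mathcal K$ is a compact set of profiles with $p(0)=1$. Every large $x$ lies within a fixed distance of some $a_k$. Therefore $F$ is medium-tailed with rate $1$ if $\mathcal K=\{1\}$.

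(i) Suppose that $f_k\to p$ along a subsequence, where $p$ is nonconstant with least period $\rho$. By (\ref{ng}), along a further subsequence there are indices $j(k)$ with $z_{j(k)}-z_k\to z\notin\rho\Z$. This contradicts (\ref{key}).

(ii) A resonant sequence is not determining, by Theorem \ref{neg}. Conversely, suppose that $\limsup n_{k+1}/n_k\le3$ and $\mathcal K\neq\{1\}$. We show that $(n_k)$ is resonant. Along any subsequence, every closed interval of length greater than $\ln3$ contains a limit point of differences $z_{j(k)}-z_k$. So by (\ref{key}) each nonconstant $p\in\mathcal K$ has least period at most $\ln3$. Let $\omega(p)$ be its lowest positive frequency and put $\rho(p)=2\pi/\omega(p)$. Put $\rho(1)=0$.

We claim that $\rho(\cdot)$ is continuous on $\mathcal K$. Let $p_l\to p$ in $\mathcal K$. It suffices to find a subsequence along which $\rho(p_l)\to\rho(p)$, and this is immediate if infinitely many $p_l$ are constant. So assume that $p_l$ has least period $T_l>0$ and that $T_l\to T$. If $T=0$, then $p$ is constant and $\rho(p_l)\le T_l\to0$.

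If $T>0$, then $p$ has period $T$, and the $j$th Fourier coefficient of $p_l$ on $[0,T_l]$ converges to that of $p$ on $[0,T]$. Write $\rho(p_l)=T_l/j_l$. If $j_l\to\infty$, then $p$ is constant and $\rho(p_l)\to0$. Otherwise we may assume that $j_l=j$ is fixed. The coefficients of $p$ with indices $1,\dots,j-1$ then vanish. By Lemma \ref{low}, the $j$th has modulus at least $\frac34g(2\pi j/T)$ times the mean of $p$. Hence $\rho(p)=T/j$, and the claim is proved.

Fix a metric for locally uniform convergence. Let $P_k\in\mathcal K$ be nearest to $f_k$, and put $\rho_k=\max\{\rho(P_k),1/k\}$. By the claim, $\rho_k\to\rho(p)$ whenever $f_k\to p$ along a subsequence. So $(\rho_k)$ is bounded and does not tend to zero.

To verify (\ref{res}), let $j=j(k)$ with $z_j-z_k$ bounded. From any subsequence extract one on which $f_k\to p$, $z_j-z_k\to z$ and $a_j-a_k\to s$. Then
\[
f_j(x)=e^{z_j-z_k}e^{-(a_j-a_k)}f_k(x+a_j-a_k)\ \to\ e^{z-s}p(x+s),
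\]
and this limit has the same frequencies as $p$. Thus both $\rho_j$ and $\rho_k$ tend to $\rho(p)$. If $\rho(p)=0$, then $\dist(z_j-z_k,\rho_k\Z)\le\rho_k\to0$. If $\rho(p)>0$, then $p(\cdot+z)=p$ by (\ref{key}), so $e^{i\omega(p)z}=1$ and $z\in\rho(p)\Z$. Again the distance tends to zero. This proves (\ref{res}).

\bigskip
\noindent{\bf Proof of Theorem \ref{size}}: By (\ref{key}), every $p$ in the set $\mathcal K$ of the previous proof has period $\rho$. Let $x_l\to\infty$ and $t_l\ge0$. Along a subsequence, $x_l-a_{k_l}\to s$, $f_{k_l}\to p\in\mathcal K$ and $t_l\to t\in[0,\infty]$. The ratio $\bar F(x_l+t_l)/\bar F(x_l)$ then tends to $e^{-t}p(s+t)/p(s)$ if $t<\infty$, and to $0$ if $t=\infty$. Taking $t_l=\rho$ proves the first assertion. In general we obtain
\begin{equation}\label{osc}
\Delta(F)\le\sup_{p\in\mathcal K}\ (\max p/\min p-1).
\end{equation}

Let $\rho\to0$ and write $\omega_0=2\pi/\rho$ and $g_0=g(\omega_0)\sim2\pi\rho^{-1/2}e^{-\pi^2/\rho}$. Consider any profile $p$ of period $\rho$. Normalizing it to have mean one does not change $\max p/\min p$. Write $p=1+h_1+h_2$, where $h_1$ carries the frequencies $\pm\omega_0$ and $h_2$ the higher ones. By Lemma \ref{low}, either $h_1=0$ or $\max|h_1|=(2+o(1))g_0$.

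Let $q_1(x)=e^{-x}\exp\{-e^{-x}(1+h_1(x))\}$. As in the proof of Lemma \ref{low}, $h_2(q_1-q)\ge h_2^2K_{2,5/3}$, and $\int h_2q=0$ by (\ref{orth}). Expand $q_1$ as in (\ref{taylor}), and use (\ref{per}) together with the orthogonality of $h_1$ and $h_2$. This gives
\[
\tfrac13\|h_2\|^2\le\int h_2q_1\le\big\{1.42\,g(2\omega_0)+\sigma\|h_1\|+9\max h_1^2\big\}\|h_2\| .
\]
Since $g(2\omega_0)=O(g_0^2)$, it follows that $\|h_2\|=O(\omega_0^2g_0^2)$.

For $y\ge x$ we have $p(y)-p(x)\le(1-e^{x-y})p(y)\le\frac53(y-x)$. Also $|h_1'|\le1/3$ for small $\rho$. So $h_2(y)-h_2(x)\le2(y-x)$. If $M=\max|h_2|>0$, then $|h_2|\ge M/2$ on an interval of length $M/4$, to the left of a maximum or to the right of a minimum. This interval is shorter than $\rho$, because $h_2$ has mean zero. Hence $M^3/16\le\rho\|h_2\|^2$, and
\[
M=O\big((\omega_0g_0)^{4/3}\big)=o(g_0).
\]
All these estimates are uniform in $p$. Thus $\max p/\min p-1\le(4+o(1))g_0$, and (\ref{osc}) gives the upper bound.

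For the lower bound, use the construction in Theorem \ref{neg} with $\rho_k=\rho$, which is possible once $\omega_0\ge\omega_*$. Then $n_k\bar F(z_k+x)\to e^{-x}p_{\omega_0}(x)$. Comparing a minimum of $p_{\omega_0}$ with the next maximum gives $\Delta(F)\ge4e^{-\rho}|c(\omega_0)|=(4+o(1))g_0$.

\bigskip
\noindent{\bf Proof of Theorem \ref{block}}: (i) Since $e^x\bar F(x)$ is bounded away from $0$ and $\infty$ for large $x$, we have $\ln X_{(n)}=\ln\ln n+o_p(1)$. Chebyshev's inequality gives $\bar F_n(y)/\bar F(y)\to1$ in probability at $y=\ln\ln n\pm1$. By monotonicity, $-\ln\bar F_n(\ln X_{(n)})=\ln\ln n+O_p(1)$. So $\widehat\theta_n\to1$ in probability, and Slutsky's theorem applies.

(ii) Let $\omega\ge\omega_*$ be an integer multiple of $2\pi/\ln b$. Put $\Lambda=e^{-x}p_\omega$ and $\bar F=\min\{1,\Lambda\}$. This $F$ is unclassifiable. For $t\ge0$ we have $\bar F(x+t)=\Lambda(x+t)$ whenever $F(x)>0$. Therefore
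\begin{equation}\label{exact}
E(S_m-t)_+=\int m\bar F(x+t)F^{m-1}(x)\,dx=e^{-t}\big[J_m(0)+2\operatorname{Re}\{c(\omega)e^{i\omega t}J_m(\omega)\}\big],
\end{equation}
where $J_m(\nu)=\int me^{-x}e^{i\nu x}F^{m-1}(x)\,dx$.

Let $m$ be a power of $b$, so that $\ln m$ is a period of $p_\omega$. If $F^{m-1}$ is replaced by $e^{-m\Lambda}$, a shift by $\ln m$ and Lemma \ref{exist} show that $J_m(0)$ becomes $1$ and $J_m(\omega)$ becomes $0$. To bound the error, substitute $u=m\Lambda(x)$ and use $-\Lambda'(x)\ge0.9\,e^{-x}$. The error is at most
\[
\frac1{0.9}\int_0^\infty\big|(1-u/m)_+^{m-1}-e^{-u}\big|\,du\le\frac2{0.9}\int_0^\infty e^{-u}(e^{u/m}-1)\,du=\frac{2}{0.9\,(m-1)} .
\]
The inequality holds because both functions of $u$ are probability densities and the first is at most $e^{-u+u/m}$.

Differentiating (\ref{exact}) twice now shows that $S_m$ has density $e^{-t}\{1+O(1/m)\}$, uniformly in $t$. Its chi-square divergence from $Exp(1)$, and hence its Kullback--Leibler divergence, is $O(m^{-2})$. Under an $Exp(1)$ parent, each block spacing is exactly $Exp(1)$. The Kullback--Leibler divergence adds over independent blocks, and Pinsker's inequality completes the proof.

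\end{document}
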